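# The Nearest-Class-Mean Behavior of Softmax Classifiers on Balanced Mixtures of Many Concentrated Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the ridge-regularized Softmax classifier, to leading order in $\log k$, when the number $k$ of classes is polynomial in the dimension $p$ and the sample size $n$ satisfies $n\log k\asymp kp$. The classes are balanced, have independent random means, and share a within-class law with well-conditioned covariance $C$. Means and fluctuations are Lipschitz images of Gaussian vectors and need not be Gaussian.

We locate the threshold of linear separability. On its separable side for every regularization $\lambda>0$, and otherwise for $\lambda\gtrsim 1/k$, the trained weights are asymptotically proportional to $(C+\nu I)^{-1}$ applied to the empirical class means, with an explicit $\nu$. On the separable side, $\nu$ freezes at a positive value as $\lambda\to0$. The test accuracy jumps from 0 to 1 at a threshold that involves the data law only through its between-class and within-class covariances. For Gaussian mixtures this threshold is Bayes optimal when both covariances are scalar. Yet we exhibit a Gaussian mixture with common covariance on which the accuracy of linear discriminant analysis tends to 1, while that of Softmax tends to 0 for every $\lambda$.

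## 1 Introduction

Most neural classifiers end with a Softmax layer, and one would like to know what this layer computes from its input features. Seddik, Louart, Couillet and Tamaazousti [SLCT21] argued that, on concentrated features such as those of GAN images, it uses nothing beyond class means and covariances. They suggested that it is therefore the optimal last layer. They also pointed to the unexplained observation that nearest class mean classifiers perform comparably [MVPC13, GCM18].

For a fixed number of classes, this picture is now known to be inexact. The performance can depend on more than two moments [ML24], and the logistic loss is not optimal for binary Gaussian mixtures [ML19]. However, the output layers of image and language models often have as many classes as features, or more. The exact theory of Softmax classification has so far left this regime aside.

The present article treats it. We take $k$ balanced classes with random means and a common, well-conditioned within-class law, all generated by Lipschitz maps. We let $k$ be any fixed power of $p$. The label information $n\log k$ is comparable to the number $kp$ of weights, which is the many-class counterpart of $n\asymp p$. In this setting the conclusions are as follows.

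1. **Separability.** The training set is separable above, and not separable below, the threshold $\operatorname{Tr}(BC^{-1})+kp/n=2\log k$. Here $B$ and $C$ are the between-class and within-class covariances.

2. **Weights.** Above this threshold for all $\lambda>0$, and otherwise for $\lambda\gtrsim1/k$, Softmax is asymptotically the nearest class mean classifier in the metric $(C+\nu I)^{-1}$. This describes the trained weights themselves, and not only their law.

3. **Freezing.** Above the threshold, lowering $\lambda$ lowers $\nu$ only down to a value $\nu_c>0$. Even the maximum-margin classifier whitens its input only partially.

4. **Performance and optimality.** In the same range of $\lambda$, the test accuracy has an explicit sharp threshold. It matches the Bayes threshold for isotropic Gaussian mixtures. For anisotropic ones, Softmax can fail at every $\lambda$ although linear discriminant analysis succeeds.

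No central limit theorem along the trained weights is assumed. We trap the training loss between a primal construction and a dual one, both built from the class means, and only these explicit objects need Gaussian approximation.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Related Works

For fixed $k$, exact asymptotics on Gaussian mixtures were obtained in [TOS20] for averaging and least-squares rules, and in [LSG+21] for convex losses including Softmax. They transfer to other data under a central limit hypothesis on projections [MS22, DSK+23], which can fail [ML24, YLTL26].

For growing $k$, the works [WMT21, WS23] study interpolating classifiers with $p\gg n$, whereas here $p\ll n$. The works [AP15, ZAB16] analyze plug-in or Bayes rules. Neural collapse [PHD20, JZW+23] also yields a nearest class mean rule, but because within-class variability vanishes. Here that variability is much larger in norm than the means. To our knowledge, the trained Softmax weights had not been determined in the present regime.

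The closest precursors of our results are the following. Owen [Owe07] showed that, in fixed dimension, infinitely imbalanced logistic regression sees the rare class only through its mean. Separability thresholds for two classes are due to [Cov65, CS20]. For pure noise, our threshold agrees with Gardner's replica capacity [Gar88] for one unit active on a fraction $1/k$ of the patterns. Thresholds of the same shape were found for bilinear associative memories [BKN+26, GGM26]. The limiting classifiers form a family of regularized discriminant rules [Fri89]. The insensitivity of nearest-neighbor decoding to the noise law goes back to [Lap96].

The proofs borrow the free energy of the random energy model [Der81] and the Stein kernels of [Cha09, NP09]. From [SLCT21] they take the idea that concentration passes from the data to the weights.

**Notation:** We write $\Lambda=\log k$, $\operatorname{sp}(t)=\log(1+e^t)$ and $\operatorname{sig}=\operatorname{sp}'$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For $p\times k$ matrices, $\langle W,W'\rangle=\frac1k\sum_\ell w_\ell^{\mathsf T}w'_\ell$, with norm $\|\cdot\|_{\rm av}$. An event holds *w.h.p.* if its probability tends to 1, and *w.o.p.* if its probability is $1-O(k^{-D})$ for every $D$. Constants and rates depend only on the fixed parameters $K$ and $\varepsilon$ below, and never on $\lambda$.

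## 3 Model setting

### 3.1 The Softmax classifier

The training set $X=[x_1,\dots,x_n]$ has labels $y_i\in[k]$. Each class $\mathcal C_\ell=\{i:y_i=\ell\}$ has $m=n/k$ elements. The weights $\hat W=[\hat w_1,\dots,\hat w_k]$ minimize

$$\mathcal L(W)=\mathcal L_0(W)+\frac\lambda2\|W\|_F^2,\qquad \mathcal L_0(W)=-\frac1n\sum_i\log p_{iy_i},\qquad p_{i\ell}=\frac{e^{w_\ell^{\mathsf T}x_i}}{\sum_je^{w_j^{\mathsf T}x_i}}.$$

The parameter $\lambda>0$ is deterministic and may depend on $k$.

The *margin* of $W$ is $\min_{i,\,\ell\ne y_i}(w_{y_i}-w_\ell)^{\mathsf T}x_i$. The data are *separable* if some $W$ has positive margin. The *maximum-margin classifier* then maximizes the margin over the unit Frobenius ball.

A test point has a uniformly random class. Its *rank* is the number of classes whose logit is at least that of the true class. The *accuracy* is the probability, over training and test data, that the rank is 1.

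### 3.2 Mixture of many concentrated classes

**Definition 1** (Generated vector). *A random vector is $L$-generated if it is centered and is an $L$-Lipschitz function of a standard Gaussian vector of any dimension.*

This is the model of GAN features used in [SLTC20, SLCT21]. The coordinates of such a vector may be dependent, and it need not have a density.

**Assumption 1** (Data). *We have $x_i=\mu_{y_i}+z_i$. The $z_i$ are i.i.d. and $K$-generated, with covariance $C\succeq I/K$. The $\mu_\ell$ are i.i.d., independent of the $z_i$, and $K\sqrt{\Lambda/p}$-generated, with covariance $B$. A test point of class $y$ is $\mu_y+z$ with a fresh $z$.*

The matrix $B$ may be singular or zero, and need not commute with $C$.

**Assumption 2** (Growth rate). *As $k\to\infty$, $\;k^{1/K}\le p\le k^K$ and $\;1/K\le p/(m\Lambda)\le K$.*

Let $\bar X=[\bar x_1,\dots,\bar x_k]$ collect the empirical class means. They are i.i.d. and $O(\sqrt{\Lambda/p})$-generated, with covariance

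$$S=B+C/m.$$

All eigenvalues of $S$ are of order $\Lambda/p$.

## 4 Main results

### 4.1 Convergence of the Softmax weights

For $\nu\ge0$, put $R=(C+\nu I)^{-1}$ and

$$h=\operatorname{Tr}(SR),\qquad \sigma^2=\operatorname{Tr}(SRCR),\qquad r^2=\operatorname{Tr}(SR^2),\qquad G=\Lambda+\tfrac12\sigma^2-h. \tag{1}$$

Then $h=\sigma^2+\nu r^2$. As $\nu$ grows, $\sigma$ decreases, and $G$ increases because $G'=\nu\operatorname{Tr}(SR^3)$.

Let $\nu_\lambda$ be the unique solution of $\nu\operatorname{sig}(G(\nu))=k\lambda$. Let $\nu_c$ solve $\sigma^2(\nu_c)=2\Lambda$, with $\nu_c=0$ if $\operatorname{Tr}(SC^{-1})\le2\Lambda$. The *effective ridge* is

$$\nu=\max(\nu_\lambda,\nu_c).$$

The *scale* $s$ equals 1 if $\nu_\lambda\ge\nu_c$. Otherwise $G(\nu_c)=-\nu_cr^2<0$, and $s$ is the unique solution $s>1$ of

$$k\lambda=\frac\nu s\operatorname{sig}(sG). \tag{2}$$

In both cases (2) holds and $\sigma^2\le2\Lambda$.

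**Assumption 3** (Effective regularization). *$\nu\ge1/K$.*

**Remark 4.1.** Assumption 3 holds whenever $k\lambda\ge1/K$, since $\nu_\lambda\ge k\lambda$. If $\operatorname{Tr}(SC^{-1})\ge(2+\varepsilon)\Lambda$, it holds for *every* $\lambda>0$ after enlarging $K$. Indeed $\sigma^2(\nu)\ge\sigma^2(0)/(1+K\nu)^2$, so that $\nu_c\gtrsim1$.

**Theorem 4.2** (Softmax weights). *Under Assumptions 1–3, w.h.p.,*

$$\|\hat W-sR\bar X\|_F\le\Lambda^{-1/5}\,\|sR\bar X\|_F.$$

*If moreover $\lambda\ge\exp(-\Lambda^{10})$, then w.o.p., for all classes simultaneously,*

$$|\hat w_\ell-sR\bar x_\ell|\le\Lambda^{-1/5}\,|sR\bar x_\ell|.$$

The numbers $\bar x_\ell^{\mathsf T}R\bar x_\ell$ all equal $(1+o(1))h$. To leading order, the largest logit therefore belongs to the class minimizing $(x-\bar x_\ell)^{\mathsf T}R(x-\bar x_\ell)$.

### 4.2 Control of the training loss

Define $\rho(W)$ by $\mathcal L_0(W)=\operatorname{sp}(\rho(W))$, and let

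$$F(a)=\Lambda+\tfrac12a^2\quad(a\le\sqrt{2\Lambda}),\qquad F(a)=a\sqrt{2\Lambda}\quad(a\ge\sqrt{2\Lambda}).$$

This is the leading-order log-sum-exp of $k$ independent $\mathcal N(0,a^2)$ variables. It becomes linear at $a=\sqrt{2\Lambda}$, which is why $\nu$ freezes.

In the next two propositions, Assumptions 1–2 hold, $\nu\ge0$ is arbitrary, and $U$ has columns $u_\ell=R\bar x_\ell/\sigma$. The first shows that a small correction of $U$ controls every training logit.

**Proposition 4.3** (Primal construction). *There is a matrix $\tilde U$ such that, w.h.p., $|\tilde u_\ell|\le|u_\ell|$ and $|\tilde u_\ell-u_\ell|\lesssim\Lambda^{-1/2}$ for all $\ell$, and*

$$\tilde u_{y_i}^{\mathsf T}x_i=h/\sigma+O(1),\qquad \tilde u_\ell^{\mathsf T}x_i\le\sqrt{2\Lambda}+O(1)\qquad\text{for all } i \text{ and } \ell\ne y_i.$$

*For any deterministic $a>0$, w.h.p., $\;\rho(a\tilde U)\le F(a)-ah/\sigma+O(a+\log\Lambda)$.*

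The second assigns each sample to wrong classes. It will bound the loss of all weight matrices from below at once.

**Proposition 4.4** (Dual construction). *Let $0\le\vartheta\le\vartheta_0:=\sqrt{2\Lambda-20\log\Lambda}$ be deterministic. W.h.p. there are probability vectors $q_i$ on $[k]\setminus\{y_i\}$, each of entropy at least $\Lambda-\vartheta^2/2-O(\log\Lambda)$, such that the matrix $V$ with columns $v_\ell=\frac1m\sum_iq_{i\ell}x_i$ satisfies*

$$\|V-\vartheta CU\|_{\rm av}\lesssim1/\Lambda.$$

### 4.3 Separability and performance

Note that $\operatorname{Tr}(SC^{-1})=\operatorname{Tr}(BC^{-1})+kp/n$.

**Theorem 4.5** (Separability). *Let Assumptions 1–2 hold and fix $\varepsilon>0$.*

- *If $\operatorname{Tr}(SC^{-1})\le(2-\varepsilon)\Lambda$, then w.h.p. the data are not separable.*
- *If $\operatorname{Tr}(SC^{-1})\ge(2+\varepsilon)\Lambda$, then w.h.p. they are separable. Moreover, the maximum-margin classifier is then within $O(\Lambda^{-1/5})$, in Frobenius norm, of the normalization of $(C+\nu_cI)^{-1}\bar X$.*

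For $B=0$, the layer thus memorizes $kp/(2\log k)$ balanced labels, or half a nat per weight.

**Theorem 4.6** (Performance). *Let Assumptions 1–3 hold, fix $\varepsilon>0$, and set*

$$\kappa=\frac{\big(\operatorname{Tr}(BR)\big)^2}{2\Lambda\,\operatorname{Tr}(SRCR)}.$$

*The accuracy of $\hat W$ tends to 1 if $\kappa\ge1+\varepsilon$, and to 0 if $\kappa\le1-\varepsilon$. In the separable case of Theorem 4.5, the same holds for the maximum-margin classifier, with $\nu=\nu_c$. If $\lambda\ge\exp(-\Lambda^{10})$, then also*

$$\frac{\log(\mathrm{rank})}{\log k}-(1-\kappa)_+\to0\quad\text{in probability.}$$

### 4.4 Optimality of the Softmax layer

Let $M_*=C^{-1}BS^{-1}$ and $\kappa_*=\operatorname{Tr}(C^{-1}BS^{-1}B)/(2\Lambda)$.

**Theorem 4.7** (Optimal threshold). *Let Assumptions 1–2 hold, with $B\neq0$, and fix $\varepsilon>0$.*

1. *We have $\kappa\le\kappa_*$, with equality if and only if $R$ is proportional to $M_*$.*
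2. *If $\kappa_*\ge1+\varepsilon$, the accuracy of the weights $M_*\bar X$ tends to 1.*
3. *If $\kappa_*\le1-\varepsilon$ and the $\mu_\ell$ and $z_i$ are Gaussian, the accuracy of every classifier tends to 0, even if it is given $B$ and $C$.*

Since $BS^{-1}B\preceq S$, the condition $\kappa_*\ge1+\varepsilon$ puts us in the case of Remark 4.1 that allows every $\lambda$. If $B$ and $C$ are scalar, then $\kappa=\kappa_*$. On isotropic Gaussian mixtures, Softmax therefore attains the Bayes threshold at every $\lambda$. Without isotropy this can fail completely.

**Corollary 4.8.** *Let $k^{1/K}\le p\le k^K$ and $p=(5+o(1))\,m\Lambda$. Consider the Gaussian mixture with $B=C/m$, where half of the eigenvalues of $C$ equal $1$ and half equal $1/10$. The accuracy of the discriminant weights $(XX^{\mathsf T}/n)^{-1}\bar X$ tends to 1. The accuracy of Softmax tends to 0 for every sequence $\lambda>0$, and so does that of the maximum-margin classifier.*

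## 5 Concluding Remarks

With many classes, the universality proposed in [SLCT21] holds in a strong form for the model above. The weights are an explicit function of class means and covariances, and the resulting rule is a nearest class mean classifier. Optimality does not follow, because Softmax reaches only the metrics $(C+\nu I)^{-1}$ with $\nu\ge\nu_c$.

The results have definite limits. Our error bounds decay only as a power of $\log k$, and we do not determine the accuracy inside the window $\kappa=1+o(1)$. We do not describe the weights when Assumption 3 fails, which excludes the unregularized fit to non-separable data. Unbalanced classes, class-dependent covariances and features trained jointly with the last layer are not covered.

# Supplementary Material

**Outline:** Section A establishes Gaussian tails for inner products of generated vectors. Section B proves the two propositions and the first part of Theorem 4.2. Section C proves its second part. Section D proves the remaining results.

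We use the following standard facts [Ver18].

- An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$.
- Such a vector lies within distance $t$ of any given set of probability at least $1/4$, except with probability $O(e^{-ct^2})$.
- A $p\times j$ matrix with independent $L$-generated columns has norm $O(L(\sqrt p+\sqrt j))$, except with probability $e^{-p}$.

## A Gaussian tails of the logits

### A.1 Stein kernels

**Lemma A.1.** *Let $x\in\mathbb R^p$ be $L$-generated, with covariance $\Sigma$. There is a matrix $\tau$, a function of the same latent vector, such that $\|\tau\|\le L^2$, $\mathbb E\tau=\Sigma$, and*

$$\mathbb E[xf(x)]=\mathbb E[\tau\nabla f(x)]\quad\text{for smooth Lipschitz } f.$$

*For $\|M\|\le1$ and $q\ge2$, both $x^{\mathsf T}Mx-\operatorname{Tr}(M\Sigma)$ and $\operatorname{Tr}(M^{\mathsf T}(\tau-\Sigma))$ have $L^q$ norm $O(L^2q\sqrt p)$.*

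*Proof.* Take $L=1$ and $x=\mathcal G(\zeta)$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup, and set

$$\mathcal H=\int_0^\infty P_t\mathcal G\,dt,\qquad J=D\mathcal G,\qquad \bar J=D\mathcal H.$$

Then $\|J\|,\|\bar J\|\le1$. Write $\delta(\xi)=\zeta^{\mathsf T}\xi-\operatorname{div}\xi$, which has mean zero. For a Lipschitz field $w(\zeta)\in\mathbb R^p$,

$$\delta(\bar J^{\mathsf T}w)=x^{\mathsf T}w-\operatorname{Tr}(\bar J^{\mathsf T}Dw). \tag{3}$$

Taking $w=f(x)v$ with $v$ fixed gives the first claim, with $\tau=\bar JJ^{\mathsf T}$.

Next, let $x'$ be the projection of $x$ onto the ball of radius $2\sqrt p$. Put $w=Mx'$ and $\xi=\bar J^{\mathsf T}w$. For fixed $v$, Mehler's formula and Bessel's inequality give

$$\|\nabla^2P_t(v^{\mathsf T}\mathcal G)\|_F\le e^{-2t}(1-e^{-2t})^{-1/2}|v|.$$

Integrating in $t$ yields $\|\nabla^2(v^{\mathsf T}\mathcal H)\|_F\le|v|$. Also $\|\bar J^{\mathsf T}Dw\|_F\le\sqrt p$. Hence $|\xi|\le2\sqrt p$ and $\|D\xi\|_F\le3\sqrt p$.

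For $t=\pm1/(6\sqrt p)$, the map $\zeta\mapsto\zeta+t\xi$ is a bi-Lipschitz bijection. As in [UZ00], changing variables gives

$$\mathbb E\big[\det(I+tD\xi)\,e^{-t\zeta^{\mathsf T}\xi-t^2|\xi|^2/2}\big]=1.$$

Since $\log\det(I+tD\xi)\ge t\operatorname{div}\xi-t^2\|D\xi\|_F^2$, we get $\mathbb Ee^{-t\delta(\xi)}\le2$. Therefore $\|\delta(\xi)\|_{L^q}\lesssim q\sqrt p$.

The variable $Q=x'^{\mathsf T}Mx'$ is $4\sqrt p$-Lipschitz in $\zeta$. On the event $|x|<2\sqrt p$, we have $x^{\mathsf T}Mx=Q$ and, by (3), $\operatorname{Tr}(M^{\mathsf T}\tau)=Q-\delta(\xi)$. The complementary event has probability at most $e^{-p/2}$, so it contributes $O((p+q)e^{-p/4q})=O(q)$ in $L^q$. Both variables are thus within $O(q\sqrt p)$ of the constant $\mathbb EQ$ in $L^q$, and hence of their own means. ∎

Let $X_\ell$ be the data matrix of class $\ell$. Lemma A.1 with $q=\Lambda^2$ and the standard facts show that, w.o.p., for all $\ell$ and $i\ne j$,

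$$|\mu_\ell|,|\bar x_\ell|\lesssim\sqrt\Lambda,\qquad \|X_\ell\|\lesssim\sqrt{m\Lambda},\qquad |x_i|^2\asymp p,\qquad |x_i^{\mathsf T}x_j|\lesssim\Lambda^2\sqrt p. \tag{4}$$

Likewise, for any deterministic $M$, w.o.p.,

$$\bar x_\ell^{\mathsf T}M\bar x_\ell=\operatorname{Tr}(MS)+O(\|M\|\Lambda^3/\sqrt p)\quad\text{for all }\ell. \tag{5}$$

### A.2 Moderate deviations

Call a nonzero deterministic $M$ *regular* if $\sigma_M^2:=\operatorname{Tr}(MSM^{\mathsf T}C)\gtrsim\Lambda\|M\|^2$. Every $R$ is regular, since its eigenvalues are all comparable.

Let $g\sim\mathcal N(0,1)$, and put

$$\psi_\vartheta(t)=1/\cosh(\Lambda(t-\vartheta)),\qquad \pi_\vartheta=\mathbb E\psi_\vartheta(g).$$

Then $|\psi_\vartheta^{(j)}|\lesssim\Lambda^j\psi_\vartheta$ for $j\le3$. For $|\vartheta|\le\Lambda/2$, the substitution $g=\vartheta+t$ gives

$$\pi_\vartheta\asymp e^{-\vartheta^2/2}/\Lambda,\qquad \mathbb E\psi'_\vartheta(g)=\mathbb E[g\psi_\vartheta(g)]=(\vartheta+O(1/\Lambda))\,\pi_\vartheta. \tag{6}$$

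**Lemma A.2.** *Let $M$ be regular and $u=M\bar x_1/\sigma_M$. Let $z$ be an independent copy of $z_1$, and $Y=u^{\mathsf T}z$. Let $\mathbb E_*$ and $\mathbb P_*$ denote conditioning on $u$, or conditioning on $z$. The following hold w.o.p.*

*(a) For all $|\vartheta|\le\Lambda/2$, $\;\mathbb E_*\psi_\vartheta(Y)=(1+O(\Lambda^4/\sqrt p))\,\pi_\vartheta+O(e^{-c\Lambda^2})$.*

*(b) For all $\vartheta^2\le2\Lambda$, $\;\big|\mathbb E[\psi_\vartheta(Y)z\mid u]-\pi_\vartheta\vartheta\,Cu\big|\lesssim\pi_\vartheta/\Lambda$.*

*(c) For $0\le t\le2\sqrt\Lambda$, $\;\mathbb P_*(Y>t)\lesssim e^{-t^2/2}$. For $0\le t\le\sqrt{2\Lambda}$, $\;\mathbb P_*(Y>t-2)\gtrsim e^{-t^2/2}/\Lambda$.*

*Moreover, $\mathbb Ee^{a\min(Y,\theta)}\lesssim e^{a^2/2}$ for $0\le a,\theta\le2\sqrt\Lambda$.*

*Proof.* The vector $u$ is $O(p^{-1/2})$-generated, and its covariance $\Sigma$ satisfies $\operatorname{Tr}(\Sigma C)=1$. Let $\tau_u,\tau_z$ be the kernels of Lemma A.1. Put $A=\tau_z-C$, and let $(z',A')$ be an independent copy of $(z,A)$. Consider the three variables

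$$z^{\mathsf T}\tau_uz-1,\qquad u^{\mathsf T}\tau_zu-1,\qquad u^{\mathsf T}A^{\mathsf T}A'u.$$

Each has $L^q$ norm $O(q/\sqrt p)$. To see this, apply Lemma A.1 first to the quadratic form, with its matrix held fixed, and then to the resulting trace.

Take $q=\Lambda^2$ and a suitable $\epsilon_0\asymp\Lambda^2/\sqrt p$. Each of the three variables $Q$ then satisfies $\mathbb E[|Q|\mathbf 1_{|Q|>\epsilon_0}]\le e^{-\Lambda^2}$. By Markov's inequality, w.o.p.,

$$\mathbb E_*[|Q|\mathbf 1_{|Q|>\epsilon_0}]\le e^{-\Lambda^2/2}. \tag{7}$$

*(a)* Conditionally, $Y$ has the Stein kernel $T=z^{\mathsf T}\tau_uz$ or $T=u^{\mathsf T}\tau_zu$. Write $\psi=\psi_\vartheta$ and $Y_t=\sqrt t\,Y+\sqrt{1-t}\,g$, with $g$ independent. Then

$$\Big|\frac d{dt}\mathbb E_*\psi(Y_t)\Big|=\tfrac12\big|\mathbb E_*[(T-1)\psi''(Y_t)]\big|\lesssim\epsilon_0\Lambda^2\,\mathbb E_*\psi(Y_t)+\Lambda^2e^{-\Lambda^2/2}.$$

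Gronwall's lemma gives (a).

*(b)* The same interpolation for $\psi'$ gives $\mathbb E[\psi'(Y)\mid u]=\mathbb E\psi'(g)+O(\epsilon_0\Lambda^3\pi_\vartheta)$. By the Stein identity,

$$\mathbb E[\psi(Y)z\mid u]=\mathbb E[\psi'(Y)\mid u]\,Cu+\mathbb E[\psi'(Y)Au\mid u].$$

The squared norm of the last term is

$$\mathbb E\big[\psi'(u^{\mathsf T}z)\,\psi'(u^{\mathsf T}z')\,u^{\mathsf T}A^{\mathsf T}A'u\mid u\big]\lesssim\epsilon_0\Lambda^2\pi_\vartheta^2,$$

by (7) and (a). Now use (6) and $|u|\lesssim1$.

*(c)* Since $\psi_\vartheta\gtrsim1$ on $[\vartheta,\vartheta+1/\Lambda]$, part (a) bounds the conditional probability of this interval by $O(e^{-\vartheta^2/2}/\Lambda+e^{-c\Lambda^2})$. Also $\mathbb P_*(|Y|>\Lambda/2)\le e^{-c\Lambda^2}$ by Gaussian concentration. Summing over intervals gives the upper tail bound and the exponential moment. The lower bound follows from (a), because $\psi_t\le2k^{-2}$ on $(-\infty,t-2]$. ∎

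## B Proofs of the averaged estimates

### B.1 Proof of Proposition 4.3

Let $\theta=\sqrt{2\Lambda+4\log\Lambda}$ and $I_\ell=\{i\notin\mathcal C_\ell:u_\ell^{\mathsf T}z_i>\theta\}$. Given $u_\ell$, the size of $I_\ell$ is binomial, with mean $O(m/\Lambda^2)$ by Lemma A.2(c). Hence w.o.p. $|I_\ell|\le m/\Lambda$ for all $\ell$.

Write $Z=[z_1,\dots,z_n]$, and define the subspace

$$E_\ell=\Big\{Zb:\ \operatorname{supp}b\subset\mathcal C_\ell\cup I_\ell,\ \ \textstyle\sum_{i\in\mathcal C_\ell}b_i=0\Big\}.$$

Let $\Delta_\ell$ be the orthogonal projection of $u_\ell$ onto $E_\ell$, and set $\tilde u_\ell=u_\ell-\Delta_\ell$. Clearly $|\tilde u_\ell|\le|u_\ell|$.

*Size of the correction.* Fix $0\preceq M\preceq I$. For a unit vector $b$, the variable $|M^{1/2}Zb|$ is $K$-Lipschitz in the latent vectors and has second moment $\operatorname{Tr}(MC)$. There are $e^{O(m)}$ sets $J=\mathcal C_\ell\cup I$ with $|I|\le m/\Lambda$, because $\log n\lesssim\Lambda$. A union bound over these sets, and over $1/4$-nets of their unit spheres, gives w.o.p.

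$$\|Z_J^{\mathsf T}MZ_J-\operatorname{Tr}(MC)I\|\lesssim\sqrt{pm}\quad\text{for all such } J. \tag{8}$$

Since $m=o(p)$, the case $M=I$ shows that $|Zb|\gtrsim\sqrt p\,|b|$ for $b$ supported on such a set.

Let $b$ be a unit vector supported on $\mathcal C_\ell$, with zero sum. Then

$$\sigma\,u_\ell^{\mathsf T}Zb=\mu_\ell^{\mathsf T}RZb+\tfrac1m\mathbf 1_{\mathcal C_\ell}^{\mathsf T}\big(Z^{\mathsf T}RZ-\operatorname{Tr}(RC)I\big)b.$$

The first term is at most $|Z_{\mathcal C_\ell}^{\mathsf T}R\mu_\ell|\lesssim\|R\|\sqrt{m\Lambda}$ w.o.p., by independence. The second is $O(\|R\|\sqrt p)$ by (8). As $\sigma\asymp\|R\|\sqrt\Lambda$, we obtain $|u_\ell^{\mathsf T}Zb|\lesssim\sqrt m$.

Also, w.h.p., $|u_\ell^{\mathsf T}z_i|\lesssim\sqrt\Lambda$ for all $\ell$ and $i\notin\mathcal C_\ell$. Thus $\sum_{i\in I_\ell}(u_\ell^{\mathsf T}z_i)^2\lesssim m$. Together these bounds give

$$|\Delta_\ell|\lesssim\sqrt{m/p}\asymp\Lambda^{-1/2}.$$

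*True-class logits.* For $i\in\mathcal C_\ell$ we have $x_i-\bar x_\ell\in E_\ell$. By (4) and (5),

$$\tilde u_\ell^{\mathsf T}x_i=u_\ell^{\mathsf T}\bar x_\ell-\Delta_\ell^{\mathsf T}\bar x_\ell=h/\sigma+O(1).$$

*Other logits.* Let $i\notin\mathcal C_\ell$. The vector $\tilde u_\ell$ is independent of $\mu_{y_i}$, so $|\tilde u_\ell^{\mathsf T}\mu_{y_i}|\le1$ w.o.p. If $i\in I_\ell$, then $\tilde u_\ell^{\mathsf T}z_i=0$. If $i\notin I_\ell$, then $\Delta_\ell$ equals the projection built from $I_\ell\setminus\{i\}$, and that projection is independent of $z_i$. So w.h.p. $|\Delta_\ell^{\mathsf T}z_i|\lesssim\sqrt\Lambda\,|\Delta_\ell|\lesssim1$ for all such pairs. In both cases,

$$\tilde u_\ell^{\mathsf T}x_i\le\min(u_\ell^{\mathsf T}z_i,\theta)+O(1).$$

*The loss.* By concavity of the logarithm,

$$\rho(a\tilde U)\le-\frac{ah}\sigma+O(a)+\log\Big(\frac1n\sum_i\sum_{\ell\ne y_i}e^{a\min(u_\ell^{\mathsf T}z_i,\theta)}\Big).$$

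For $a\le\sqrt{2\Lambda}$, the quantity inside the logarithm has mean $O(ke^{a^2/2})$ by Lemma A.2. For larger $a$, it is at most $e^{(a-\sqrt{2\Lambda})\theta}$ times its value at $\sqrt{2\Lambda}$, and $\theta\le\sqrt{2\Lambda}+1$. Markov's inequality, with a factor $\Lambda$, concludes. ∎

### B.2 Proof of Proposition 4.4

Put $\psi=\psi_\vartheta$ and $N=(k-1)\pi_\vartheta$. By (6), $N\gtrsim\Lambda^9$ and $\log N\ge\Lambda-\vartheta^2/2-O(\log\Lambda)$. Define

$$q'_{i\ell}=\frac{\psi(u_\ell^{\mathsf T}z_i)}{(1+\Lambda^{-2})N},\qquad \ell\ne y_i.$$

*Rows.* Given $z_i$, the numerators are independent and lie in $[0,1]$. By Lemma A.2(a) and Bernstein's inequality, w.o.p. every row sum lies in $[1-2\Lambda^{-2},1]$. Obtain $q_i$ by giving the missing mass to class $y_i+1$ modulo $k$. Since $q'_{i\ell}\le1/N$, concavity of the entropy shows that $q_i$ has entropy at least $\log N-1$.

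*Columns.* By (4), the added masses change each $v_\ell$ by at most $2\Lambda^{-2}\|X_{\ell-1}\|/\sqrt m\lesssim\Lambda^{-3/2}$. It remains to study

$$\frac1{mN}\sum_{i\notin\mathcal C_\ell}\psi(u_\ell^{\mathsf T}z_i)z_i+\frac1{mN}\sum_{j\ne\ell}\mu_j\sum_{i\in\mathcal C_j}\psi(u_\ell^{\mathsf T}z_i).$$

Condition on a value of $u_\ell$ for which Lemma A.2 holds. The first sum has independent terms. Its mean is $\vartheta Cu_\ell+O(1/\Lambda)$ by part (b), and its total variance is $O(p/(mN))=O(\Lambda^{-8})$. The $\mu_j$ are centered and independent of the coefficients, so the second sum has mean square

$$O\big(\operatorname{Tr}(B)\,(1/(mN)+1/k)\big)=O(\Lambda^{-8}).$$

Average over $\ell$ and apply Markov's inequality. The factor $1+\Lambda^{-2}$ costs a further $O(\Lambda^{-3/2})$. ∎

### B.3 Proof of the first part of Theorem 4.2

Let $W_0=R\bar X=\sigma U$, and let $\eta=A\log\Lambda/\sqrt\Lambda$ for a large constant $A$. Under Assumption 3, $r\asymp\sigma\asymp\sqrt\Lambda/\nu$. By (5), $\|W_0\|_{\rm av}^2=(1+O(\eta))r^2$. It suffices to prove that, w.h.p.,

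$$\|\hat W-sW_0\|_{\rm av}^2\lesssim\eta\,s^2r^2. \tag{9}$$

**Case $\nu\le\sqrt\Lambda$.** At $t=s$, the function $t\mapsto F(t\sigma)-th$ has value $sG$ and derivative $\sigma^2-h=-\nu r^2$. Its second derivative is at most $\sigma^2\lesssim\nu r^2$, and it vanishes on $[s,\infty)$ when $s>1$.

Apply Proposition 4.3 with $a=(1+\eta)s\sigma$. For $A$ large, the gain $\eta s\nu r^2$ exceeds the error terms, so $\rho(a\tilde U)\le sG$. Hence

$$\mathcal L(\hat W)\le\operatorname{sp}(sG)+\tfrac12k\lambda\,(1+O(\eta))\,s^2r^2. \tag{10}$$

For the lower bound, convexity of $\operatorname{sp}$ and the Gibbs variational inequality give, for all $W$,

$$\rho(W)\ge\frac1n\sum_i\Big(\log\sum_{\ell\ne y_i}e^{w_\ell^{\mathsf T}x_i}-w_{y_i}^{\mathsf T}x_i\Big)\ge\frac1n\sum_i\operatorname{Ent}(q_i)+\langle W,V-\bar X\rangle.$$

Use Proposition 4.4 with $\vartheta=\min(\sigma,\vartheta_0)$, so that $0\le\sigma-\vartheta\le1$. We have $\sigma CU-\bar X=-\nu W_0$. We also have $\Lambda-\sigma^2/2=s(G+\nu r^2)$, both sides being zero when $s>1$. Therefore

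$$\rho(W)-sG\ge\nu\big(sr^2-\langle W_0,W\rangle\big)-O(\log\Lambda+\|W\|_{\rm av}). \tag{11}$$

By convexity and (2),

$$\mathcal L_0(W)\ge\operatorname{sp}(sG)+\frac{k\lambda s}\nu\,\big(\rho(W)-sG\big).$$

Insert (11) at $W=\hat W$, compare with (10), and divide by $k\lambda$. This gives

$$\|\hat W-sW_0\|_{\rm av}^2\lesssim\eta s^2r^2+\frac s\nu\big(\log\Lambda+\|\hat W\|_{\rm av}\big).$$

Since $\nu^{-1}\log\Lambda\lesssim\eta r^2$ and $\nu^{-1}\lesssim\eta r$, the bound (9) follows.

**Case $\nu>\sqrt\Lambda$.** Here $s=1$ and $G\ge\Lambda/2$, so $k\lambda=(1+O(k^{-1/2}))\nu$. Also $\|W_0-\bar X/\nu\|_{\rm av}\lesssim\eta r$.

Apply Proposition 4.3 at the ridge $\nu_1=\sqrt\Lambda$, with $a=\sigma(\nu_1)\asymp1$. It gives a matrix $W_1$ with

$$\mathcal L_0(W_1)\le\Lambda-(1-O(\eta))\frac{\operatorname{Tr}S}{\nu_1},\qquad \|W_1\|_{\rm av}^2\le(1+O(\eta))\frac{\operatorname{Tr}S}{\nu_1^2}.$$

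The function $\mathcal L_0$ is convex and $\mathcal L_0(0)=\Lambda$. Testing $(\nu_1/\nu)W_1$ therefore yields

$$\mathcal L(\hat W)\le\Lambda-(1-O(\eta))\frac{\operatorname{Tr}S}{2\nu}.$$

The mean of all the data has norm at most 1 w.h.p. The tangent plane at zero then gives $\mathcal L_0(W)\ge\Lambda-\langle W,\bar X\rangle-\|W\|_{\rm av}$. Completing the square as before proves (9). ∎

## C From the average to every class

We prove that, if $\nu\ge1/K$ and $s\le\Lambda^{10}$, then w.o.p.

$$\max_\ell|\hat w_\ell-sR\bar x_\ell|\lesssim\sqrt\eta\,sr. \tag{12}$$

This implies the second part of Theorem 4.2. Indeed $|R\bar x_\ell|\asymp r$ by (5). Moreover, if $s>1$ then $\nu\asymp1$ and $-G\asymp\Lambda$, so (2) and $\lambda\ge\exp(-\Lambda^{10})$ give $s\lesssim\Lambda^9$.

**Dual variables.** Stationarity reads $\hat W=XD$, where

$$D_{i\ell}=\frac{\mathbf 1_{\ell=y_i}-p_{i\ell}}{n\lambda}.$$

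Put $\alpha_{i\ell}=|D_{i\ell}|$ for $\ell\ne y_i$, and $\alpha_i=\sum_{\ell\ne y_i}\alpha_{i\ell}=D_{iy_i}$. Let $\beta_\ell=\sum_i|D_{i\ell}|$. Then $\sqrt{\beta_\ell}$ is the Euclidean norm of a subfamily of the numbers $\sqrt{\alpha_{ij}}$. Finally, set

$$\omega=s/\nu\lesssim\Lambda^{10},\qquad \Phi=\max_\ell\max\Big(|\hat w_\ell|/\omega,\ \sqrt{\beta_\ell/\omega}\Big),\qquad T=\Lambda^7.$$

Note that $sr\asymp\omega\sqrt\Lambda$.

**Step 1: a given class is usually typical.** Since $1-t\le\min(1,-\log t)$ on $(0,1]$,

$$\frac1k\sum_\ell\beta_\ell\le\frac{2\min(1,\mathcal L_0(\hat W))}{k\lambda}\lesssim\omega+s^2r^2\lesssim\omega\Lambda^{11}\quad\text{w.h.p.}$$

For $\nu\le\sqrt\Lambda$, the middle inequality follows from (10), (2) and $\min(1,\operatorname{sp})\lesssim\operatorname{sig}$. For larger $\nu$, it follows from $k\lambda\asymp\nu$.

Call class $\ell$ *typical* if

$$|\hat w_\ell-sR\bar x_\ell|\le A'\omega\sqrt{\eta\Lambda}\qquad\text{and}\qquad\beta_\ell\le A'\omega\Lambda^{11}.$$

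For a large constant $A'$, the averaged bounds show that w.h.p. at least 95% of the classes are typical. The classes are exchangeable, so each one is typical with probability at least $0.9$.

**Step 2: stability.** View $\hat W$ as a smooth function of $X$, with the labels fixed. Suppose that $X$ satisfies the last two bounds of (4), and that $\Phi\le2T$. Multiplying $\hat w_{y_i}=\sum_jD_{jy_i}x_j$ by $x_i$ gives

$$\max_i\alpha_i\lesssim\omega\Lambda^2T^2/\sqrt p. \tag{13}$$

Differentiate in a direction $E=[e_1,\dots,e_n]$, denoting derivatives by dots. The logits of sample $i$ move by $f_i=\dot W^{\mathsf T}x_i+\hat W^{\mathsf T}e_i$. Let $H_i=\operatorname{diag}(p_i)-p_ip_i^{\mathsf T}$. Row $i$ of $\dot D$ is then $-H_if_i/(n\lambda)$. From $\dot W=ED+X\dot D$ we obtain

$$\|\dot W\|_F^2+Q=\operatorname{Tr}(\dot W^{\mathsf T}ED)+\frac1{n\lambda}\sum_if_i^{\mathsf T}H_i\hat W^{\mathsf T}e_i,$$

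where

$$Q=\frac1{n\lambda}\sum_if_i^{\mathsf T}H_if_i=\frac1{n\lambda}\sum_{i,\ell}\frac{\dot p_{i\ell}^2}{p_{i\ell}}\ge\sum_{i,\,\ell\ne y_i}\frac{\dot\alpha_{i\ell}^2}{\alpha_{i\ell}}.$$

The last sum is four times the squared speed of the vector $(\sqrt{\alpha_{i\ell}})$.

Schur's test gives $\|D\|^2\le2\max_i\alpha_i\max_\ell\beta_\ell$. Bounding a variance by the second moment about the true-class entry gives

$$\frac1{n\lambda}e_i^{\mathsf T}\hat WH_i\hat W^{\mathsf T}e_i\le4\alpha_i|e_i|^2\max_\ell|\hat w_\ell|^2.$$

By Cauchy–Schwarz and (13),

$$\|\dot W\|_F^2+Q\le\max_i\alpha_i\,\Big(2\max_\ell\beta_\ell+4\max_\ell|\hat w_\ell|^2\Big)\|E\|_F^2\le\omega^2\Lambda^{O(1)}p^{-1/2}\|E\|_F^2.$$

The matrix $sR\bar X$ moves at speed $O(\omega\|E\|_F/\sqrt m)$. Hence the quantities

$$|\hat w_\ell|/\omega,\qquad\sqrt{\beta_\ell/\omega},\qquad|\hat w_\ell-sR\bar x_\ell|/\omega \tag{14}$$

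all move at speed at most $\Lambda^{O(1)}p^{-1/4}\|E\|_F$.

**Step 3: amplification.** Suppose that $\mathbb P(\Phi\le T)\ge1/2$, and fix $\ell$. With probability at least $1/4$, the bounds (4) hold, $\Phi\le T$, and class $\ell$ is typical.

The matrix $X$ is an $O(1)$-Lipschitz function of all the latent vectors in Frobenius norm, because $m\Lambda/p\lesssim1$. So w.o.p. $X$ lies within distance $O(\Lambda)$ of a matrix $X^0$ with these three properties.

Along the segment from $X^0$ to $X$, the last two bounds of (4) persist. By Step 2, as long as $\Phi\le2T$, the quantities (14) change by $o(1)$ in total. Thus $\Phi$ never reaches $2T$, and class $\ell$ is typical at $X$ with $2A'$ in place of $A'$.

A union bound over $\ell$ gives (12). It also shows that $\Phi\le T/2$ w.o.p.

**Step 4: continuation in $\lambda$.** Fix a large $k$. The values of $\lambda$ with $\nu\ge1/K$ and $s\le\Lambda^{10}$ form an interval unbounded above. Let $\mathcal I$ be the subset on which $\mathbb P(\Phi\le T)\ge1/2$.

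The variable $\Phi$ is continuous in $\lambda$, so $\mathcal I$ is closed by Fatou's lemma. On $\mathcal I$, Step 3 gives $\mathbb P(\Phi<T)\ge0.9$, so $\mathcal I$ is also relatively open.

As $\lambda\to\infty$, we have $k\lambda\omega\to\operatorname{sig}(\Lambda)$, $k\lambda\beta_\ell\to2(1-1/k)$, and $k\lambda\hat w_\ell\to\bar x_\ell-\frac1n\sum_ix_i$. By (4), $\mathcal I$ contains all large $\lambda$. It is therefore the whole interval, which proves (12). ∎

## D Proofs of the thresholds

### D.1 Proof of Theorem 4.5

**Separable side.** Take $\nu=\nu_c\asymp1$, so that $\sigma=\sqrt{2\Lambda}$. By Proposition 4.3, the margin of $\tilde U$ is at least

$$h/\sigma-\sqrt{2\Lambda}-O(1)=\nu r^2/\sigma-O(1)\gtrsim\sqrt\Lambda. \tag{15}$$

The data are therefore separable.

We now quantify the argument of [RZH03]. Let $s\ge\Lambda^{10}$, and let $W^\infty$ be the maximum-margin classifier rescaled to the norm of $\hat W$. By (9) and (15), its margin $\gamma$ satisfies $\gamma\gtrsim s\Lambda$. Since $\mathcal L_0(\hat W)\le\mathcal L_0(W^\infty)\le ke^{-\gamma}$, the margin of $\hat W$ is at least

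$$\gamma-\log(2nk)=(1-O(1/s))\,\gamma. \tag{16}$$

The margin is concave and positively homogeneous. So the midpoint of $\hat W$ and $W^\infty$ has norm at least $(1-O(1/s))\|\hat W\|_F$. By the parallelogram identity,

$$\|\hat W-W^\infty\|_F^2\lesssim\|\hat W\|_F^2/s. \tag{17}$$

Choose $\lambda$ with $s=\Lambda^{10}$ and combine (17) with (9).

**Non-separable side.** Take $\nu=0$, so that $\sigma CU=\bar X$ and $\sigma^2\le(2-\varepsilon)\Lambda$. For a small fixed $\delta>0$, Proposition 4.4 applies with $\vartheta=\sigma/(1-\delta)$. It gives $\|(1-\delta)V-\bar X\|_{\rm av}\lesssim1/\Lambda$.

Suppose that $W$ separates the data. Subtracting the mean column, we may assume $\sum_\ell w_\ell=0$. Let $w\neq0$ be the longest column. Each true-class logit is the largest logit of its sample, and hence nonnegative. Therefore

$$\langle W,\bar X\rangle\ge(1-\delta)\langle W,V\rangle+\frac\delta n\sum_i(w^{\mathsf T}x_i)_+.$$

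It follows that $\frac1n\sum_i(w^{\mathsf T}x_i)_+\lesssim|w|/\Lambda$.

On the other hand, for a unit vector $v$, the variable $v^{\mathsf T}z$ is centered and sub-Gaussian with variance at least $1/K$. Hence $\mathbb E(v^{\mathsf T}z)_+\gtrsim1$. By symmetrization and contraction, the empirical averages deviate from these means by $O(\sqrt{p/n})=o(1)$ in expectation, uniformly in $v$. The class means contribute at most

$$\|[\mu_1,\dots,\mu_k]\|/\sqrt k\lesssim\sqrt{\Lambda/k}+\sqrt{\Lambda/p}=o(1). \tag{18}$$

So w.h.p. $\frac1n\sum_i(v^{\mathsf T}x_i)_+\gtrsim1$ for all unit $v$, a contradiction. ∎

### D.2 Proof of Theorem 4.6

**Lemma D.1.** *Let $M$ be regular with $\operatorname{Tr}(MB)\ge0$. Put $u_\ell=M\bar x_\ell/\sigma_M$ and $\kappa_M=(\operatorname{Tr}MB)^2/(2\Lambda\sigma_M^2)$. Let $u'_\ell$ be functions of the training set with $\max_\ell|u'_\ell-u_\ell|\to0$ in probability. Then the accuracy and rank conclusions of Theorem 4.6 hold for $(u'_\ell)$, with $\kappa_M$ in place of $\kappa$.*

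*Proof.* Let $x=\mu_y+z$ be the test point. By a sub-Gaussian union bound and $|\mu_y|\lesssim\sqrt\Lambda$, replacing $u'_\ell$ by $u_\ell$ changes all logits by $o(\sqrt\Lambda)$.

By Lemma A.1, the true-class logit is $u_y^{\mathsf T}x=\sqrt{2\kappa_M\Lambda}+O_{\mathbb P}(1)$. The other logits equal $u_\ell^{\mathsf T}z+o(1)$, uniformly in $\ell$.

Given $z$, the variables $u_\ell^{\mathsf T}z$ are i.i.d. Fix $b\ge0$. By Lemma A.2(c), the number of them exceeding $\sqrt{2b\Lambda}$ is w.h.p. $k^{1-b+o(1)}$ if $b<1$, and zero if $b>1$. The claims follow. ∎

If $s\le\Lambda^{10}$, Theorem 4.6 follows from (12) and Lemma D.1, with $M=R$ and $u'_\ell=\hat w_\ell/(s\sigma)$.

It remains to treat $s>\Lambda^{10}$ and the maximum-margin classifier. Let $U'$ be the classifier in question, and let $U''$ be the Softmax solution with $s=\Lambda^{10}$. Rescale both to the norm of $U$. By (17), $\|U'-U''\|_{\rm av}^2\lesssim\Lambda^{-10}$. Hence the set

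$$\mathcal B=\{\ell:|u'_\ell-u''_\ell|>1/\Lambda\}$$

has $O(k\Lambda^{-8})$ elements. By (12), $|u'_\ell-u_\ell|=o(1)$ uniformly outside $\mathcal B$, so these test logits are within $o(\sqrt\Lambda)$ of those of $U$. The test class lies outside $\mathcal B$ w.h.p.

*Failure when $\kappa\le1-\varepsilon$.* Let $\psi=\psi_{\vartheta_0}$ and $\pi=\pi_{\vartheta_0}$. Conditioning on $z$ in Lemma A.2(a) gives $\sum_{\ell\ne y}\psi(u_\ell^{\mathsf T}z)=(1+o(1))k\pi$ w.h.p. Conditioning on the training set instead, the part of this sum indexed by $\mathcal B$ has mean $O(|\mathcal B|\pi)=o(k\pi)$. So w.h.p. some wrong class outside $\mathcal B$ has $u_\ell^{\mathsf T}z\ge\vartheta_0-2$. Its logit exceeds that of the true class.

*Success when $\kappa\ge1+\varepsilon$.* Only the classes of $\mathcal B$ remain to be excluded. Fix a small $\delta>0$, and let

$$\mathcal D=\bigcup_{\ell\in\mathcal B}\big\{x:u_\ell'^{\mathsf T}x>\sqrt{2\Lambda}+2\delta\sqrt\Lambda\big\}.$$

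By (4),

$$\frac1n\sum_i\big((u'_{y_i}-\tilde u_{y_i})^{\mathsf T}x_i\big)^2\lesssim\Lambda\|U'-\tilde U\|_{\rm av}^2=o(\Lambda).$$

Thus all but $o(n)$ training points have a true-class logit of at most $h/\sigma+\delta\sqrt\Lambda$. By (15) and (16), the margin of $U'$ is at least $h/\sigma-\sqrt{2\Lambda}-O(1)$. Only $o(n)$ points have their label in $\mathcal B$. It follows that $\mathcal D$ contains $o(n)$ training points.

Unions of $j$ half-spaces of $\mathbb R^p$ have VC dimension $O(jp\log(j+1))$ [BEHW89]. For $j=O(k\Lambda^{-8})$, this is $O(n\Lambda^{-6})$. Given the means, the training points are independent, and the average of their laws is the test law. The VC inequality for independent samples bounds the expected uniform deviation by $O(\sqrt{\mathrm{VC}/n})=o(1)$. Hence $\mathcal D$ has test probability $o(1)$. Taking $\delta$ small relative to $\varepsilon$ concludes. ∎

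### D.3 Proof of Theorem 4.7

Claim 1 is the Cauchy–Schwarz inequality for the matrices $C^{1/2}RS^{1/2}$ and $C^{-1/2}BS^{-1/2}$.

For claim 2, we have $\|M_*\|\lesssim1$ and $\sigma_{M_*}^2=\operatorname{Tr}(M_*B)=2\kappa_*\Lambda$. So $M_*$ is regular, and Lemma D.1 applies.

For claim 3 we use the converse argument of [VH94]. Given the training set, a test point of class $\ell$ has law $P_\ell=\mathcal N(BS^{-1}\bar x_\ell,C')$, for a fixed $C'\succeq C$. Let $P_0=\mathcal N(0,C')$. For any partition $(\mathcal D_\ell)$ into decision regions,

$$\frac1k\sum_\ell P_\ell(\mathcal D_\ell)\le k^{-\varepsilon/2}+\max_\ell P_\ell\Big(\log\frac{dP_\ell}{dP_0}>(1-\varepsilon/2)\Lambda\Big).$$

Under $P_\ell$, the log-likelihood ratio is $\mathcal N(d_\ell^2/2,d_\ell^2)$. By (5), $d_\ell^2\le2\kappa_*\Lambda+o(1)$ for all $\ell$, w.o.p. The right-hand side therefore tends to zero. ∎

### D.4 Proof of Corollary 4.8

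Here $S=2C/m$, $M_*=C^{-1}/2$ and $\kappa_*\to5/4$. Since $n/p\to\infty$, sub-Gaussian covariance estimation [Ver18] and (18) give $\|XX^{\mathsf T}/n-C\|\to0$ in probability. Lemma D.1 proves the first claim.

For the second, let $t_1=1/(1+\nu)$ and $t_2=1/(1+10\nu)$. Then

$$\sigma^2=(5+o(1))(t_1^2+t_2^2)\Lambda,\qquad \kappa=\Big(\frac58+o(1)\Big)\frac{(t_1+t_2)^2}{t_1^2+t_2^2}.$$

At $\nu=3/5$, we have $5(t_1^2+t_2^2)=5(25/64+1/49)>2$. Hence $\nu_c>3/5$ for large $k$, and Assumption 3 holds for every $\lambda$.

For $\nu\ge3/5$, the ratio $t_2/t_1$ is at most $8/35<1/4$. Consequently

$$\kappa\le\frac58\cdot\frac{25}{17}+o(1)=\frac{125}{136}+o(1).$$

Theorem 4.6 concludes. ∎
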